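\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ex}{\mathrm{Ex}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\fe}{\mathsf{e}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}~}

\begin{document}
\title{A Short Proof of the Threshold Theorem for Conditional Probabilities in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Threshold Theorem}
\institute{}
\maketitle

\begin{abstract}
Consider a finite Markov decision process (MDP) with reachable evidence.
\v{C}e\v{s}ka et al.\ compare its maximal conditional reachability probability
with a threshold through the sign of a linear objective, maximised over the
policies that can reach the evidence. We give a short, self-contained proof of
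this theorem and a simpler reduction to total rewards. Neither uses the
existence of a conditionally optimal policy or the elimination of an initial
component. The maximum in the theorem does not always exist. We prove the
theorem whenever it does, and we cover all instances by a criterion that
compares one unconstrained total reward with one shortest-path distance. On
acyclic MDPs, the criterion takes linearly many arithmetic operations.
\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) describe systems that mix random events with
choices. When such a system is observed, the natural queries are conditional,
e.g., `How likely can a pump failure be, given that the pressure alarm goes
off?' For goal states $G$ and evidence states $E$, the answer is
\[
 p ~=~ \sup_{\sigma}\,
 \frac{\pr^\sigma(\lozenge G\cap\lozenge E)}{\pr^\sigma(\lozenge E)},
\]
where $\sigma$ ranges over the policies that reach $E$ with positive
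probability. \v{C}e\v{s}ka, Junges, van der Maas, Mac\'ak and
Quatmann~\cite{source} recently showed how to compare $p$ with a threshold
$\lambda$ without adding cycles to the MDP. This paper simplifies the proof of
their result.

\subsubsection*{Towards a linear objective.}
Their main theorem~\cite[Theorem~1]{source} states that $p-\lambda$ has the
same sign as the maximum of
\[
 V^\sigma ~=~ \pr^\sigma(\lozenge G\cap\lozenge E)-\lambda\cdot\pr^\sigma(\lozenge E)
\]
over the policies that can reach $E$. The difficulty lies in this restriction.
A policy that avoids $E$ has $V^\sigma=0$, and other policies may come
arbitrarily close to avoiding $E$. A value of zero therefore need not mean that
$p=\lambda$.

\paragraph{The existing proof.}
The argument in~\cite[Appendix~A.1]{source} is brief, but it passes from
$p\ge\lambda$ to a single policy whose conditional probability is at least
$\lambda$. This step needs the supremum defining $p$ to be attained, which is a
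theorem in its own right~\cite{AR08,BKKM14}. Four further lemmas then turn the
restricted maximum into a total reward query. They solve two auxiliary
reachability problems, make states absorbing, and replace an \emph{initial
component} of the MDP by a choice among its exits.

\paragraph{A shortest-path perspective.}
We drop the restriction and let $W$ be the supremum of $V^\sigma$ over
\emph{all} policies. Each action is charged the value that is lost by playing
it, and $d$ is the cost of a cheapest path to the evidence. Then
\[
 p-\lambda \quad\text{has the same sign as}\quad W-d .
\]
The reason is that every run that sees the evidence pays at least $d$, so that
$V^\sigma\le W-d\cdot\pr^\sigma(\lozenge E)$. The loss is proportional to the
denominator of the conditional probability. It thus survives the division,
however rare the evidence is.

\subsubsection*{Related work.}
Andr\'es and van Rossum~\cite{AR08} showed that optimal conditional
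probabilities are attained by deterministic policies with little memory. Baier
\emph{et al.}~\cite{BKKM14} compute them in polynomial time by restarting the
runs that miss the evidence. We use neither result.

Our tools are standard. Replacing a ratio by a parametrised difference is the
basis of fractional programming~\cite{Dinkelbach}. We record visited targets
with the goal unfolding as presented by Gerlach \emph{et al.}~\cite{GWABJ25},
whose algorithm also computes $W$. Lemma~\ref{lem:slack} is a form of the
performance difference identity~\cite{KL02}. Keeping only locally optimal
actions for a second objective is common in lexicographic
optimisation~\cite{CKWW20,BCMMPR23}. Closest to our treatment of $p=\lambda$ is
the threshold algorithm for conditional expected rewards in~\cite{BKKW17},
which breaks ties in favour of reaching the goal and works on a preprocessed
MDP. What we add is the comparison of $W$ with $d$, and the observation that it
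makes both optimal policies and the initial component unnecessary.

\subsubsection*{Contributions.}
For finite MDPs with reachable evidence and $\lambda\in[0,1]$, we prove the
theorem of~\cite{source} for all five comparison relations, directly from the
definitions (Theorem~\ref{thm:source}). Its statement presupposes that the
maximum exists, and we show that this can fail (Example~\ref{ex:nomax}). Our
criterion (Theorem~\ref{thm:main}) has no such hypothesis. It rests on one
lemma and replaces Lemmas~1--4 of~\cite{source}. We then recover the linear
bound for acyclic MDPs and the extraction of witness policies. Attainment of
$p$ becomes a corollary.

\section{Preliminaries}
We use the setting of~\cite{source}; see~\cite{BK08} for background.

\begin{definition}
An \emph{MDP} $\M=(S,\Act,\Pb,s^I)$ has finitely many states $S$ and actions
$\Act$, and starts in $s^I\in S$. Every state $s$ has a nonempty set $\Act(s)$
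of enabled actions, and every $\alpha\in\Act(s)$ determines a probability
distribution $\Pb(s,\alpha,\cdot)$ on $S$.
\end{definition}
A \emph{transition} is a triple $(s,\alpha,s')$ with $\Pb(s,\alpha,s')>0$, and
$\lVert\M\rVert$ counts the transitions. We call $\M$ \emph{acyclic} if it has
no cycles other than self-loops. A \emph{path} is a sequence of consecutive
transitions, and $\lozenge T$ is the event that a path visits $T\subseteq S$.

A \emph{policy} chooses an enabled action after every finite path. It is
\emph{memoryless} if the choice depends only on the current state. We write
$\Sigma$ for the set of policies, and $\pr^\sigma_s$ and $\ex^\sigma_s$ for
probability and expectation under $\sigma$ from $s$. The subscript is omitted
for the initial state. For $G,E\subseteq S$, put
$\Sigma_E=\{\sigma\in\Sigma\mid\pr^\sigma(\lozenge E)>0\}$ and
\[
 \pr^{\max}(\lozenge G\mid\lozenge E) ~=~ \sup_{\sigma\in\Sigma_E}
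 \frac{\pr^\sigma(\lozenge G\cap\lozenge E)}{\pr^\sigma(\lozenge E)} .
\]
The bracket $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise.

\section{Deciding Conditional Thresholds}
This section solves the following problem.

\begin{problem}[Threshold Comparison]\label{prob:threshold}
For an MDP $\M$, sets $G,E\subseteq S$ with $\Sigma_E\neq\emptyset$, and
$\lambda\in[0,1]$, determine whether $p=\pr^{\max}(\lozenge G\mid\lozenge E)$
is below, equal to, or above $\lambda$.
\end{problem}
We fix one instance throughout and abbreviate
\[
 D^\sigma=\pr^\sigma(\lozenge E),\qquad
 V^\sigma=\pr^\sigma(\lozenge G\cap\lozenge E)-\lambda D^\sigma .
\]
The definitions give
\begin{equation}\label{eq:ratio}
 p-\lambda=\sup_{\sigma\in\Sigma_E}\frac{V^\sigma}{D^\sigma},
 \qquad\text{and}\qquad
 |V^\sigma|\le D^\sigma\le 1 \ \text{ for all }\sigma\in\Sigma .
\end{equation}

\begin{theorem}[\v{C}e\v{s}ka et al.~\cite{source}]\label{thm:source}
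Whenever $V=\max_{\sigma\in\Sigma_E}V^\sigma$ exists, we have for all
${\sim}\in\{<,\le,=,\ge,>\}$:
\[
 p\sim\lambda \quad\text{iff}\quad V\sim 0 .
\]
\end{theorem}
\begin{proof}
If $\sigma^*$ attains $V$, then $p-\lambda\ge V/D^{\sigma^*}$
by~\eqref{eq:ratio}. If $V\le0$, then also $p-\lambda\le V$, since dividing
$V^\sigma\le0$ by $D^\sigma\in(0,1]$ cannot increase it. Hence $p-\lambda$ and
$V$ have the same sign. \qed
\end{proof}

The existence of the maximum is implicit in~\cite{source}. It is not automatic,
and a supremum cannot take its place.

\begin{example}\label{ex:nomax}
Take an initial state $s$ and absorbing states $t,z$, with $E=\{t\}$ and
$G=\{z\}$. In $s$, action $\alpha$ leads to $s$ or $z$ with probability
$\frac12$ each, and action $\beta$ leads to $t$. No path visits both $G$ and
$E$, so $p=0$. A policy in $\Sigma_E$ tries $\alpha$ some number $k\ge0$ of
times and then plays $\beta$, which gives $V^\sigma=-\lambda 2^{-k}$. For
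$\lambda>0$ these values have no maximum. Their supremum is $0$, although
$p<\lambda$.
\end{example}

We now derive a criterion that applies to every instance. Step~1 expresses
$V^\sigma$ as a total reward, and Step~2 measures the cost of reaching the
evidence.

\subsubsection*{Step 1: Recording Visits.}
The \emph{unfolding} $\U$ has the states $(s,m)$ with $s\in S$ and a set of
flags $m\subseteq\{\fg,\fe\}$, and starts in $x^I=(s^I,\emptyset)$. It moves
like $\M$. A step from $(s,m)$ adds the flag $\fg$ if $s\in G$ and the flag
$\fe$ if $s\in E$. As the flags are determined by the history, we may identify
the policies of $\M$ and $\U$. We write $\Pb$ also for the transition
probabilities of $\U$, and $x_0\,\alpha_0\,x_1\,\alpha_1\dots$ for its paths.
Let
\[
 F=\{(s,m)\mid \fe\in m\},\qquad
 r(s,m)=[\fe\in m]\cdot\big([\fg\in m]-\lambda\big).
\]
Flags are never removed. So $F$ is never left, and $r(x_n)$ is eventually
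constant on every path. With $f=\lim_n r(x_n)$, we have
$V^\sigma=\ex^\sigma(f)$ and $D^\sigma=\pr^\sigma(\lozenge F)$. Define
\[
 v(x)=\sup_{\sigma}\ex^\sigma_x(f),\qquad
 W=v(x^I)=\sup_{\sigma\in\Sigma}V^\sigma .
\]
Computing $v$ is an ordinary total reward query over all policies: the
transition rewards $r(x_{i+1})-r(x_i)$ add up to $f-r(x_0)$.

\subsubsection*{Step 2: Pricing the Evidence.}
The \emph{cost} of playing $\alpha$ in $x$ is
\[
 \Delta(x,\alpha) ~=~ v(x)-\sum_y\Pb(x,\alpha,y)\,v(y).
\]
An action of cost zero is \emph{tight}. The cost of a finite path is the sum of
the costs of its steps.

\begin{lemma}\label{lem:slack}
Costs are nonnegative, and every state has a tight action. For every policy
$\sigma$ and every $n$, the supremum of $V^{\sigma'}$ over the policies
$\sigma'$ that agree with $\sigma$ during the first $n$ steps is
\[
 \ex^\sigma\big(v(x_n)\big) ~=~ W-\ex^\sigma\Big(\sum_{i<n}\Delta(x_i,\alpha_i)\Big).
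\]
\end{lemma}
\begin{proof}
Start in any state $x$ and play $\sigma$ for $n$ steps. The payoff $f$ ignores
finite prefixes, and a continuation can be chosen independently after each of
the finitely many histories. The supremum of the expected payoff is therefore
$\ex^\sigma_x(v(x_n))$. For $n=1$, maximising over the first action gives
$\min_\alpha\Delta(x,\alpha)=0$. The displayed equality follows by summing
$\ex^\sigma(v(x_i)-v(x_{i+1}))=\ex^\sigma(\Delta(x_i,\alpha_i))$ over $i<n$.
\qed
\end{proof}

Let $d\ge0$ be the least cost of a path from $x^I$ to $F$. This minimum exists
because $F$ is reachable, $\U$ is finite, and costs are nonnegative.

\begin{theorem}\label{thm:main}
For every instance of Problem~\ref{prob:threshold} and all
${\sim}\in\{<,\le,=,\ge,>\}$:
\[
 p\sim\lambda \quad\text{iff}\quad W\sim d .
\]
\end{theorem}
\begin{proof}
A path with $x_n\in F$ has paid at least $d$ in its first $n$ steps. By
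Lemma~\ref{lem:slack}, $V^\sigma\le W-d\cdot\pr^\sigma(x_n\in F)$. Letting
$n\to\infty$ gives
\begin{equation}\label{eq:key}
 V^\sigma ~\le~ W-d\cdot D^\sigma \qquad\text{for all }\sigma\in\Sigma .
\end{equation}
Since $d\ge0$, the following three cases are exhaustive.
\begin{itemize}
\item \emph{$W>0$.} Some policy has $V^\sigma>0$, so $p>\lambda$
by~\eqref{eq:ratio}. From $V^\sigma\le D^\sigma$ and~\eqref{eq:key} we get
$(1+d)V^\sigma\le W$ for all $\sigma$. Thus $(1+d)W\le W$, and $d=0<W$.

\item \emph{$W\le0$ and $W<d$.} Here $W\le W D^\sigma$, so~\eqref{eq:key} gives
$V^\sigma\le(W-d)D^\sigma$. Hence $p-\lambda\le W-d<0$.

\item \emph{$W=d=0$.} All $V^\sigma$ are nonpositive, so $p\le\lambda$. Take a
path $\rho$ of cost zero from $x^I$ to $F$. Let $n$ be its number of steps and
$c>0$ the product of its transition probabilities. Let $\sigma$ follow $\rho$
as long as possible and play tight actions otherwise. Then $\sigma$ pays
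nothing. For every $\varepsilon>0$, Lemma~\ref{lem:slack} yields a policy
$\sigma'$ that agrees with $\sigma$ for $n$ steps and has
$V^{\sigma'}\ge-\varepsilon$. As $D^{\sigma'}\ge c$, we obtain
$p-\lambda\ge-\varepsilon/c$. Hence $p=\lambda$.
\end{itemize}
In each case, $p-\lambda$ and $W-d$ have the same sign. \qed
\end{proof}

The three cases form a decision procedure. Compute $v$ by one total reward
query. If $W\neq0$, its sign is the answer. If $W=0$, then $p=\lambda$ when a
graph search along tight actions finds $F$, and $p<\lambda$ otherwise. The
question whether $p\le\lambda$, which is Problem~1 of~\cite{source}, is simply
whether $W\le0$.

\begin{example}
In Example~\ref{ex:nomax}, always playing $\alpha$ is optimal, so $W=0$. Every
path to $F$ plays $\beta$ once, at cost $\lambda$, and its other steps are
free. Thus $d=\lambda$, and Theorem~\ref{thm:main} correctly reports
$p<\lambda$ for all $\lambda>0$.
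\end{example}

\begin{remark}[Minimisation]
Let $p_{\min}$ be the infimum of the conditional probabilities over $\Sigma_E$.
Then~\eqref{eq:ratio} holds with $\lambda-p_{\min}$ and $-V^\sigma$ in place of
$p-\lambda$ and $V^\sigma$. If $W$ and $d$ are computed from $-r$, the same
proof shows that $\lambda\sim p_{\min}$ iff $W\sim d$. The edge case
of~\cite[Remark~1]{source} needs no separate treatment.
\end{remark}

\subsubsection*{Solving Acyclic MDPs.}
Without proper cycles, one backward pass computes $v$.

\begin{proposition}\label{prop:acyclic}
If $\M$ is acyclic, Problem~\ref{prob:threshold} can be solved in
$\mathcal{O}(\lVert\M\rVert)$ time, counting arithmetic operations at unit
cost.
\end{proposition}
\begin{proof}
The unfolding has $4\lVert\M\rVert$ transitions. It is acyclic, because the
flags are constant on a cycle. Put $q(x,\alpha)=r(x)$ if $\Pb(x,\alpha,x)=1$,
and otherwise
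\[
 q(x,\alpha) ~=~ \frac{\sum_{y\neq x}\Pb(x,\alpha,y)\,v(y)}{1-\Pb(x,\alpha,x)} .
\]
We claim that $v(x)=\max_\alpha q(x,\alpha)$. Repeating $\alpha$ until $x$ is
left, and then playing almost optimally, shows $v(x)\ge q(x,\alpha)$.
Conversely, take any policy. Given that it first leaves $x$ at a certain step,
by action $\alpha$, its expected payoff is at most $q(x,\alpha)$. Staying
forever pays $r(x)$, and has probability zero unless $\Pb(x,\alpha,x)=1$ for
some $\alpha$. This proves the claim.

We evaluate $v$ in reverse topological order. Finding the tight actions and
searching for $F$ also take linear time. \qed
\end{proof}

\subsubsection*{Extracting Witnesses.}
So far, we have used only almost optimal policies. To obtain witnesses, we need
a classical fact about the unconstrained problem. Appendix~\ref{app:proofs}
recalls its proof, which follows Blackwell~\cite{Blackwell}.

\begin{lemma}\label{lem:memoryless}
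Some memoryless policy $\tau$ of $\U$ has $\ex^\tau_x(f)=v(x)$ for all $x$.
\end{lemma}
Conditioning on the first step shows that $\tau$ plays only tight actions.

\begin{proposition}\label{prop:witness}
If $p\ge\lambda$, some $\sigma\in\Sigma_E$ is memoryless on $\U$ and has
$V^\sigma=W\ge0$.
\end{proposition}
\begin{proof}
If $W>0$, take $\tau$. Otherwise $W=d=0$ by Theorem~\ref{thm:main}. Choose the
path $\rho$ in its proof without repeated states and with only its last state
in $F$. Let $Z$ be the set of its other states. Let $\sigma$ play the actions of
$\rho$ on $Z$ and those of $\tau$ elsewhere. From every state of $Z$, it enters
$F$ within $n$ steps with probability at least $c$, and then never returns to
$Z$. So $\sigma\in\Sigma_E$, and almost surely $Z$ is visited only finitely
often.

Let $\sigma_k$ switch from $\sigma$ to $\tau$ after $k$ steps. Since $\sigma$
plays tight actions, Lemmas~\ref{lem:slack} and~\ref{lem:memoryless} give
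$V^{\sigma_k}=\ex^\sigma(v(x_k))=W$. The policies $\sigma_k$ and $\sigma$ act
alike unless $Z$ is visited at some time $i\ge k$. The probability of this
event tends to zero and $f$ is bounded, so $V^\sigma=W$. \qed
\end{proof}

Once both flags are set, the choices no longer matter. On $\M$, the witness
thus needs only three memory states, as in~\cite{source}. We can now also say
what remains of Theorem~\ref{thm:source} without its hypothesis.

\begin{corollary}\label{cor:full}
The supremum $p$ is attained. The maximum in Theorem~\ref{thm:source} exists
whenever $p\ge\lambda$. For every instance of Problem~\ref{prob:threshold} and
${\sim}\in\{\ge,>\}$:
\[
 p\sim\lambda \quad\text{iff}\quad
 V^\sigma\sim0 \text{ for some } \sigma\in\Sigma_E .
\]
\end{corollary}
\begin{proof}
The first claim is Proposition~\ref{prop:witness} for the threshold $p$. The
second holds because the witness attains $W$. The third follows from the first
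and~\eqref{eq:ratio}. \qed
\end{proof}
The relations $<$, $\le$ and $=$ are Boolean combinations of $\ge$ and $>$.
Hence Theorem~\ref{thm:source} holds on all instances if its right-hand side is
read with quantifiers, so that `$V<0$' means that every $V^\sigma$ with
$\sigma\in\Sigma_E$ is negative.

\section{Conclusion}
The threshold theorem of~\cite{source} follows from the bound
$\pr^\sigma(\lozenge E)\le1$, and the reduction to total rewards follows from
inequality~\eqref{eq:key}. Policies that avoid the evidence need not be
removed: when $W=0$, a graph search decides whether the threshold is met. Our
gain is in the proof, and we make no claim about practical running times. The
unfolding is up to four times as large as the input, and the test for tight
actions requires exact values. The preprocessing of~\cite{source} can shrink a
model and may well remain preferable in a tool.

\begin{thebibliography}{10}

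\bibitem{AR08}
Andr\'es, M.E., van Rossum, P.: Conditional probabilities over probabilistic
and nondeterministic systems. In: TACAS (2008)

\bibitem{BK08}
Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)

\bibitem{BKKM14}
Baier, C., Klein, J., Kl\"uppelholz, S., M\"arcker, S.: Computing conditional
probabilities in Markovian models efficiently. In: TACAS. LNCS, vol.~8413,
pp.~515--530. Springer (2014)

\bibitem{BKKW17}
Baier, C., Klein, J., Kl\"uppelholz, S., Wunderlich, S.: Maximizing the
conditional expected reward for reaching the goal. In: TACAS (2017).
arXiv:1701.05389

\bibitem{Blackwell}
Blackwell, D.: Discrete dynamic programming. Ann. Math. Statist.
\textbf{33}(2), 719--726 (1962)

\bibitem{BCMMPR23}
Busatto-Gaston, D., Chakraborty, D., Majumdar, A., Mukherjee, S., P\'erez,
G.A., Raskin, J.F.: Bi-objective lexicographic optimization in Markov decision
processes with related objectives. arXiv:2305.09634 (2023)

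\bibitem{source}
\v{C}e\v{s}ka, M., Junges, S., van der Maas, L., Mac\'ak, F., Quatmann, T.:
Fast computation of conditional probabilities in MDPs and Markov chain
families. arXiv:2605.11897 (2026)

\bibitem{CKWW20}
Chatterjee, K., Katoen, J.P., Weininger, M., Winkler, T.: Stochastic games with
lexicographic reachability-safety objectives. In: CAV (2020). arXiv:2005.04018

\bibitem{Dinkelbach}
Dinkelbach, W.: On nonlinear fractional programming. Management Science
\textbf{13}(7), 492--498 (1967)

\bibitem{GWABJ25}
Gerlach, L., Winkler, T., \'Abrah\'am, E., Bonakdarpour, B., Junges, S.:
Efficient probabilistic model checking for relational reachability. In: CAV
(2025). arXiv:2505.16357

\bibitem{KL02}
Kakade, S., Langford, J.: Approximately optimal approximate reinforcement
learning. In: ICML (2002)

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:memoryless}.}
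For $\gamma\in(0,1)$, let $f_\gamma=(1-\gamma)\sum_{i\ge0}\gamma^i r(x_i)$. By
the contraction principle, the equations
\[
 u(x) ~=~ (1-\gamma)\,r(x)+\gamma\max_{\alpha}\sum_y\Pb(x,\alpha,y)\,u(y)
\]
have a solution $u$. Let the memoryless policy $\tau_\gamma$ pick a maximising
action in every state. Unrolling the equations gives
$\ex^\sigma_x(f_\gamma)\le u(x)=\ex^{\tau_\gamma}_x(f_\gamma)$ for all $\sigma$
and $x$. There are finitely many memoryless policies, so one policy $\tau$
equals $\tau_\gamma$ along a sequence $\gamma\to1$. On every path,
$|f_\gamma|\le1$ and $f_\gamma\to f$. Dominated convergence yields
$\ex^\sigma_x(f)\le\ex^\tau_x(f)$ for all $\sigma$ and $x$. \qed

\end{document}
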